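\documentclass[11pt]{article}

\usepackage{amssymb,amsfonts,amsmath,amsthm,fullpage}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\pmset}[1]{\{-1,1\}^{#1}}
\newcommand{\st}{:\,}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{\bf Nearly maximal violations of the Shannon capacity\\ with entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Shannon capacity of a graph measures how many messages per use a noisy channel with that confusability graph can carry when no errors are allowed.
If the sender and receiver share entanglement, it is replaced by the entangled capacity, which can be larger.
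For a graph on $N$ vertices the ratio of the two is at most~$N$.
Bri\"et, Buhrman and Gijswijt~[Proc.\ Natl.\ Acad.\ Sci.\ 110, 2013] gave graphs for which it is at least about~$N^{0.187}$.
Here we show that the best possible exponent is~$1$: for every sufficiently large $N$ there is an $N$-vertex graph with Shannon capacity $N^{o(1)}$ and entangled capacity~$N^{1-o(1)}$.
The graphs are induced subgraphs of the orthogonality graph on binary strings, and one step of their construction is probabilistic.
\end{abstract}

\section{Introduction}

A noisy channel may turn two different input letters into the same output.
If the receiver must never be mistaken, then it does not matter how likely this is, only whether it is possible.
The relevant information about the channel is therefore contained in its {\em confusability graph}~$G$, which has a vertex for each input letter and an edge for each pair of letters that have a possible output in common.
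With one use of the channel the sender can convey one of $\alpha(G)$ messages, where $\alpha$ is the independence number.
With $t$ uses she can convey one of $\alpha(G^{\boxtimes t})$ messages, where $G^{\boxtimes t}$ is the confusability graph of the $t$-letter words.
Shannon~\cite{Shannon} observed that long words can be more efficient than single letters and introduced what is now called the {\em Shannon capacity},
\[
\Theta(G) = \sup_t \alpha(G^{\boxtimes t})^{1/t}.
\]

Quantum mechanics offers the two parties an additional resource.
They can prepare a pair of entangled systems in advance and measure them while encoding and decoding.
Cubitt, Leung, Matthews and Winter~\cite{CLMW} showed that the number of messages that then fit through one use of the channel is again a parameter of the graph, denoted here by~$\alpha_q(G)$, and that it can exceed~$\alpha(G)$.
Its asymptotic version is the {\em entangled capacity}
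\[
\Theta_q(G) = \sup_t \alpha_q(G^{\boxtimes t})^{1/t}.
\]
Every graph on $N$ vertices satisfies $1\le \Theta(G)\le\Theta_q(G)\le N$.
This paper asks how much of this range the gap between the two capacities can occupy.

The first graphs with $\Theta_q(G)>\Theta(G)$ were found by Leung, Man\v{c}inska, Matthews, Ozols and Roy~\cite{LMMOR} and come from the root systems $E_7$ and~$E_8$.
Strong powers of the second example give a ratio $\Theta_q/\Theta$ of about~$N^{0.1}$.
Bri\"et, Buhrman and Gijswijt~\cite{BBG} considered subgraphs of the {\em orthogonality graph}, in which two binary strings of a given even length are adjacent if they differ in exactly half of the coordinates.
For every odd prime $p$ for which there is a Hadamard matrix of size~$4p$, they obtained graphs with a ratio of $\Omega(2^{0.752p}/p^{5/2})$, or about~$N^{0.187}$.
Bri\"et, Buhrman, Laurent, Piovesan and Scarpa~\cite{BBLPS} later used remote state preparation to show that infinitely many graphs of this type separate the capacities.
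We know of no larger exponent in the literature.

Much more is known about the Lov\'asz number~$\vartheta(G)$, which bounds both capacities from above~\cite{Lovasz,Beigi,DSW}.
Feige~\cite{Feige} proved that $\vartheta/\alpha$ can be as large as~$N^{1-o(1)}$.
Linz~\cite{Linz} proved that for every $\eps>0$ there are generalized Johnson graphs with $\vartheta/\Theta = \Omega(N^{1-\eps})$.
However, a large Lov\'asz number does not by itself provide a communication protocol.
Indeed, Li~\cite{Li} recently disproved the conjecture that $\Theta_q$ always equals~$\vartheta$.
Our main result is that a gap of $N^{1-o(1)}$ nevertheless occurs between the two capacities themselves.

\section{Our results}

For odd~$n$, let $H_n$ be the graph of~\cite{BBG} whose vertices are the $n$-bit strings of even Hamming weight, two of which are adjacent if their Hamming distance is~$(n+1)/2$.
All logarithms are to base~$2$.

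\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property.
Let $N$ be a sufficiently large integer and put
\[
\Lambda = 2^{C(\log N)^{4/5}(\log\log N)^{1/5}}.
\]
Then, for some odd $n\le\Lambda$, the graph $H_n$ has an induced subgraph $G$ on $N$ vertices such that
\[
\Theta(G)\le\Lambda
\qquad\text{and}\qquad
\Theta_q(G)\ge\alpha_q(G)\ge N/\Lambda.
\]
In particular, $\Theta_q(G)/\Theta(G)\ge N^{1-o(1)}$.
\end{theorem}

The exponent $1$ cannot be improved, since the ratio never exceeds~$N$.
Measured in bits, a channel with confusability graph $G$ takes $\log N$ bits of input per use.
Without entanglement only a vanishing fraction of them can be delivered with zero error, however long the codewords are.
With entanglement all but a vanishing fraction can be delivered.
This takes a single use of the channel and a maximally entangled state of local dimension $n+1=N^{o(1)}$.

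It is necessary to pass to a subgraph, because the Shannon capacity of $H_n$ itself is exponential in~$n$~\cite{BBG}.
The second family of~\cite{BBG}, the subgraphs $G_n$ of $H_n$ on the strings of weight~$(n+1)/2$, contains our graphs as well.
Indeed, if $\bar x$ is the bitwise complement of~$x$, then $x\mapsto(x,1,\bar x)$ embeds $H_n$ in $G_{2n+1}$ as an induced subgraph.
Unlike $G_n$ and~$H_n$, our graphs are not explicit, as they depend on a random choice of hash functions.

In Section~\ref{sec:construction} we construct a graph $\Gamma_p$ for every prime~$p$.
The next two lemmas bound its capacities. We have not tried to optimize the constants.

\begin{lemma}\label{lem:lower}
For every prime~$p$, the graph $\Gamma_p$ is an induced subgraph of $H_{m-1}$ for some even $m\le p^{67p^4}$.
Its vertex set is the union of $M\ge p^{p^5-134p^4}$ disjoint cliques of size~$m$, and
\[
\Theta_q(\Gamma_p)=\alpha_q(\Gamma_p)=M.
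\]
\end{lemma}

\begin{lemma}\label{lem:upper}
For every prime $p$, we have $\Theta(\Gamma_p)\le p^{80p^4}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p$ be the smallest prime with $p^{p^5}\ge N^2$.
For large $N$ we have $p\ge 268$, and hence $M\ge p^{p^5/2}\ge N$.
By Bertrand's postulate the prime preceding $p$ exceeds~$p/2$, so the minimality of $p$ gives $p^5\log p=O(\log N)$.
It follows that
\[
p^4\log p=(p^5\log p)^{4/5}(\log p)^{1/5}=O\big((\log N)^{4/5}(\log\log N)^{1/5}\big).
\]
For a suitable $C$ and all large $N$ we therefore have $2m\le p^{80p^4}\le\Lambda\le N$.

List the vertices of $\Gamma_p$ one clique after another and let $G$ be the subgraph induced by the first $N$ of them.
Deleting vertices does not increase the Shannon capacity, so $\Theta(G)\le\Lambda$ by Lemma~\ref{lem:upper}.
Moreover, $G$ is an induced subgraph of $H_{m-1}$ with $\lfloor N/m\rfloor\ge N/(2m)$ disjoint $m$-cliques.
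Proposition~\ref{prop:cliques} below gives $\alpha_q(G)\ge N/\Lambda$.
\end{proof}

As in~\cite{LMMOR,BBG}, the lower bound comes from orthogonal vectors in low dimension and the upper bound from a matrix of low rank over a finite field.
The difficulty is to make both the dimension and the rank~$N^{o(1)}$.
We start from a graph on strings over a large alphabet that has a low-rank matrix, together with sparse integer vectors whose inner product is $-1$ on every edge.
This part adapts the approach of Linz~\cite{Linz} from the Johnson scheme to the Hamming scheme.
The dimension of these vectors is far too large, so we hash their coordinates, as is done in sketching algorithms~\cite{CCF,KN}.

Hashing introduces errors, which zero-error communication cannot tolerate.
The main new point is that they can be removed exactly.
After hashing, the inner product on an edge is one of the integers $-1,\dots,-(2p^2-1)$.
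A polynomial of degree $p-1$ over $\F_p$ vanishes on the values not divisible by~$p$, and we multiply it into the low-rank matrix.
Only $2p-1$ values remain.
Since they are negative, a tensor product with $2p-1$ factors turns all of them into exact orthogonality.
Dividing a range of integers between polynomials over two different fields is an idea from the Ramsey graphs of Frankl and Wilson~\cite{FW}, which Alon~\cite{Alon} also applied to the Shannon capacity.

\section{The entangled capacity of a graph}

All graphs are finite, simple and undirected.
The {\em strong power} $G^{\boxtimes t}$ has vertex set $V(G)^t$, and two distinct tuples are adjacent if in each coordinate their entries are equal or adjacent in~$G$.
We use the definition from~\cite{CLMW,BBG}, with finite-dimensional systems.

\begin{definition}[Entangled capacity]\label{def:qcap}
For a graph $G=(V,E)$, let $\alpha_q(G)$ be the largest $M$ for which there are positive semidefinite matrices $\rho$ and $\rho(u)_i$, for $u\in V$ and $i\in\{1,\dots,M\}$, with $\Tr\rho=1$ and
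\begin{enumerate}
\item $\sum_{u\in V}\rho(u)_i=\rho$ for all $i$,
\item $\rho(u)_i\,\rho(v)_j=0$ whenever $i\ne j$ and the vertices $u,v$ are equal or adjacent.
\end{enumerate}
The {\em entangled capacity} of $G$ is $\Theta_q(G)=\sup_t\alpha_q(G^{\boxtimes t})^{1/t}$.
\end{definition}

The following known bound is used only to show that our lower bounds are tight.
It combines the inequality $\Theta_q\le\vartheta$ with the fact that $\vartheta$ is at most the clique cover number.

\begin{theorem}[Lov\'asz~\cite{Lovasz}; Beigi~\cite{Beigi}; Duan, Severini and Winter~\cite{DSW}]\label{thm:cover}
If the vertices of $G$ can be covered by $M$ cliques, then $\Theta_q(G)\le M$.
In particular, $\Theta_q(G)\le|V(G)|$.
\end{theorem}

\section{Entanglement-assisted communication}

This section explains how our graphs are used for communication. The proofs do not depend on it.

In a general protocol, the sender measures her half of a shared state in a way that depends on her message, and feeds the outcome into the channel.
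The receiver uses the channel output to select a measurement of his own half, whose outcome must be the message.
The largest number of messages that can be sent like this is~$\alpha_q(G)$~\cite{CLMW}.

In our case the channel inputs are unit vectors in~$\R^m$, confusable inputs are orthogonal, and each message has its own orthonormal basis of inputs.
The parties share the maximally entangled state $m^{-1/2}\sum_{j=1}^m e_j\otimes e_j$.
The sender measures in the basis that belongs to her message and transmits the vector $v$ that she obtains.
This leaves the receiver's system in the state~$v$.
The inputs that are consistent with his channel output are pairwise confusable, hence pairwise orthogonal, and $v$ is one of them.
A measurement therefore identifies $v$ with certainty.
Since the bases are disjoint, he learns the message.

\section{Preliminaries}

\paragraph{Notation.}
\begin{itemize}
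\item We write $[k]=\{1,\dots,k\}$, and $\delta(u,v)$ is $1$ if $u=v$ and $0$ otherwise.
\item For strings $x,y$ of length~$\ell$, let $a(x,y)$ be the number of coordinates in which they agree. For $J\subseteq[\ell]$, let $x_J$ be the restriction of $x$ to~$J$.
\item The inner product, concatenation, tensor product and entrywise product of vectors are written $u\cdot v$, $u\oplus v$, $u\otimes v$ and $u\circ v$. The all-ones vector of length $k$ is~$\mathbf 1_k$.
\item The field with $p$ elements is $\F_p$.
\end{itemize}

\paragraph{Ranks.}
Over any field, the entrywise product of two matrices satisfies
\begin{equation}\label{eq:schur}
\rank(A\circ A')\le\rank(A)\rank(A'),
\end{equation}
because it is a submatrix of $A\otimes A'$.

\paragraph{Hadamard matrices.}
A Hadamard matrix of size $m$ is an $m\times m$ matrix with entries $\pm1$ and pairwise orthogonal rows.
After negating rows and columns we may assume that it is {\em normalized}, meaning that its first row and first column consist of ones.
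Every other row then has exactly $m/2$ negative entries.
Tensor powers of a Hadamard matrix of size $2$ cover all sizes that are powers of two.
For other sizes, the following unconditional result suffices.

\begin{theorem}[Seberry Wallis~\cite{Seberry}]\label{thm:seberry}
For all integers $D>3$ and $s>2\log(D-3)$, there is a Hadamard matrix of size~$2^sD$.
\end{theorem}

\paragraph{Sign vectors.}
For even~$m$, let $U_m\subseteq\pmset m$ consist of the vectors that have first entry $1$ and an even number of negative entries.
Dropping the first entry and writing $0,1$ in place of $1,-1$ gives a bijection from $U_m$ to $V(H_{m-1})$, under which orthogonal pairs correspond exactly to edges.
We identify the two sets.
The set $U_m$ is closed under entrywise products.
If $4$ divides~$m$, then it contains the rows of every normalized Hadamard matrix of size~$m$.

\section{Construction of the graphs}\label{sec:construction}

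In this section we define~$\Gamma_p$.
For the rest of the paper, fix a prime $p$ and set
\[
P=p^2,\qquad \ell=p^3,\qquad X=[q]^\ell,
\]
where $q$ is the power of two with $p^{p^2}\le q<2p^{p^2}$. We will use the estimates
\begin{equation}\label{eq:params}
|X|\ge p^{p^5}
\qquad\text{and}\qquad
\ell q+1\le 2p^{p^2+3}\le p^{2p^2}.
\end{equation}
Let $B$ be the graph on $X$ in which distinct strings $x,y$ are adjacent if $P$ divides~$a(x,y)$.
Thus the edges of $B$ are the pairs with $a(x,y)\in\{0,P,\dots,(p-1)P\}$.

\begin{definition}[Signed labeling]
A {\em signed labeling} of $X$ of {\em length} $R$ is a list of pairs $(c_t,\sigma_t)$, $t\in[R]$, where $c_t$ maps $X$ to a finite set of labels and $\sigma_t$ maps $X$ to $\{-1,1\}$.
Its {\em kernel} is the function
\[
(x,y)\mapsto\sum_{t=1}^R\sigma_t(x)\,\sigma_t(y)\,\delta\big(c_t(x),c_t(y)\big).
\]
\end{definition}

The value of the kernel at any pair $(x,x)$ is the length of the labeling.
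Concatenating two labelings adds their kernels.

The construction has three steps, given by the next three lemmas.
The first provides a short labeling that is negative on the edges of~$B$.
The second reduces the number of labels.
The third produces orthogonal sign vectors.

\begin{lemma}\label{lem:labeling}
There is a signed labeling of $X$ of length $R\le p^{3p^3}$ whose kernel equals $-1$ on every edge of~$B$.
\end{lemma}

\begin{lemma}\label{lem:hash}
There are a positive multiple $T$ of $P$ and a power of two~$Q$, with $3TQ\le p^{11p^3}$, and a signed labeling of $X$ of length $T$ with labels in $[Q]$ whose kernel $K$ satisfies
\[
-2P<K(x,y)<0\qquad\text{for every edge $\{x,y\}$ of $B$.}
\]
\end{lemma}

\begin{lemma}\label{lem:vectors}
Let $K$ be as in Lemma~\ref{lem:hash}.
There are a multiple $m\le p^{67p^4}$ of $4$ for which a Hadamard matrix of size $m$ exists, and an injective map $g:X\to U_m$, such that $g(x)\cdot g(y)=0$ whenever $\{x,y\}$ is an edge of $B$ and $p$ divides~$K(x,y)$.
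\end{lemma}

Fix $T$, $Q$, $K$, $m$ and $g$ as in these lemmas, and let $h_1,\dots,h_m$ be the rows of a normalized Hadamard matrix of size~$m$.
For $x\in X$ put
\[
C_x=\{g(x)\circ h_i\st i\in[m]\}\subseteq U_m.
\]
This way of completing a sign vector to an orthogonal basis is familiar from quantum graph coloring~\cite{CMNSW}; see~\cite{MSS} for the connection between such colorings and zero-error communication.

\begin{definition}[The graph $\Gamma_p$]
Let $Y\subseteq X$ be an inclusion-maximal set such that the sets $C_x$, $x\in Y$, are pairwise disjoint.
The graph $\Gamma_p$ is the subgraph of $H_{m-1}$ induced by $\bigcup_{x\in Y}C_x$.
\end{definition}

It remains to prove the three lemmas.
The building blocks for Lemma~\ref{lem:labeling} are the functions
\[
\psi_k(a)=\binom ak\big(q(a-k)-1\big)
\]
on the nonnegative integers.
Note that $\psi_k(a)$ is zero for $a<k$, equals $-1$ for $a=k$, and is a positive integer for~$a>k$.

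\begin{proposition}\label{prop:psi}
For $0\le k<\ell$, the function $(x,y)\mapsto\psi_k(a(x,y))$ is the kernel of a signed labeling of~$X$.
\end{proposition}

\begin{proof}
Let $W$ be a normalized Hadamard matrix of size~$q$. For $u,v\in[q]$ we have
\[
\sum_{b=2}^qW(u,b)W(v,b)=q\,\delta(u,v)-1.
\]
For every $k$-element set $J\subseteq[\ell]$, put the following pairs on the list, all with label map $c(x)=x_J$:
\begin{enumerate}
\item one pair with sign $\sigma(x)=W(x_i,b)$ for each $i\in[\ell]\setminus J$ and each $b\in\{2,\dots,q\}$,
\item $\ell-k-1$ pairs with constant sign $\sigma(x)=1$.
\end{enumerate}
Let $x,y\in X$ and $a=a(x,y)$.
A set $J$ with $x_J\ne y_J$ contributes nothing to the kernel.
There are $\binom ak$ sets with $x_J=y_J$, and each of them contributes
\[
\sum_{i\notin J}\big(q\,\delta(x_i,y_i)-1\big)+(\ell-k-1)=q(a-k)-(\ell-k)+(\ell-k-1)=q(a-k)-1.\qedhere
\]
\end{proof}

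\begin{proof}[Proof of Lemma~\ref{lem:labeling}]
Define positive integers $w_0,\dots,w_p$ recursively by
\begin{equation}\label{eq:weights}
w_i=1+\sum_{j=0}^{i-1}w_j\,\psi_{jP}(iP).
\end{equation}
For $j=0,\dots,p-1$, take $w_j$ copies of the labeling of Proposition~\ref{prop:psi} with $k=jP$.
The concatenation of all these labelings has kernel
\[
\sum_{j=0}^{p-1}w_j\,\psi_{jP}\big(a(x,y)\big).
\]
On an edge of $B$ we have $a(x,y)=iP$ for some $0\le i\le p-1$.
The terms with $j>i$ vanish, the term with $j=i$ is~$-w_i$, and the terms with $j<i$ add up to $w_i-1$ by~\eqref{eq:weights}.
So the kernel equals~$-1$.
Evaluating the kernel at $x=y$, where $a(x,y)=pP$, shows that the length is $R=w_p-1$.

We prove by induction that $w_i\le(\ell q+1)^i\,i^{iP}$, with the convention $0^0=1$.
This holds for $w_0=1$.
For $0\le j<i\le p$ we have $\psi_{jP}(iP)\le\ell q\binom{iP}{jP}$, and the binomial theorem gives
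\[
\binom{iP}{jP}j^{jP}\le(1+j)^{iP}\le i^{iP}.
\]
Hence, for $1\le i\le p$,
\[
w_i\le1+i^{iP}\,\ell q\sum_{j=0}^{i-1}(\ell q+1)^j=1+i^{iP}\big((\ell q+1)^i-1\big)\le(\ell q+1)^i\,i^{iP}.
\]
With~\eqref{eq:params} we conclude that $R\le(\ell q+1)^p\,p^{p^3}\le p^{3p^3}$.
\end{proof}

The labels in Lemma~\ref{lem:labeling} are substrings that contain almost all of~$x$.
We now replace them by much shorter hash values.

\begin{proof}[Proof of Lemma~\ref{lem:hash}]
Concatenate $P$ copies of the labeling of Lemma~\ref{lem:labeling}.
This gives a labeling $(c_t,\sigma_t)$ of length $T=PR$ whose kernel is $-P$ on every edge of~$B$.
Let $Q$ be the power of two with
\[
3R\,|X|^{2/P}\le Q<6R\,|X|^{2/P}.
\]
By~\eqref{eq:params} we have $|X|^{2/P}=q^{2p}\le p^{4p^3}$, and so
\[
3TQ\le18p^2R^2\,|X|^{2/P}\le18p^2\cdot p^{10p^3}\le p^{11p^3}.
\]

Independently for each $t\in[T]$, choose a uniformly random function $\eta_t$ from the label set of $c_t$ to~$[Q]$.
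Call an index $t$ {\em bad} for a pair $x,y\in X$ if
\[
c_t(x)\ne c_t(y)\qquad\text{and}\qquad\eta_t(c_t(x))=\eta_t(c_t(y)).
\]
For a fixed pair, these $T$ events are independent and each has probability at most~$1/Q$.
The probability that the pair has $P$ or more bad indices is thus at most
\[
\binom TP Q^{-P}\le\Big(\frac{eT}{PQ}\Big)^P=\Big(\frac{eR}{Q}\Big)^P<\frac1{|X|^2}.
\]
By the union bound, we can fix the functions $\eta_t$ so that every pair has fewer than $P$ bad indices.

Let $K$ be the kernel of the labeling with label maps $x\mapsto\eta_t(c_t(x))$ and signs~$\sigma_t$.
At a pair $(x,y)$, the $t$th term of the kernel has changed by $\pm1$ if $t$ is bad, and is unchanged otherwise.
On every edge of $B$ we therefore have $|K(x,y)+P|<P$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vectors}]
Let $(c_t,\sigma_t)$, $t\in[T]$, now denote the labeling given by Lemma~\ref{lem:hash}, and let $z_1,\dots,z_Q$ be the rows of a Hadamard matrix of size~$Q$.
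The vectors
\[
u(x)=\bigoplus_{t=1}^T\sigma_t(x)\,z_{c_t(x)}\in\pmset{TQ}
\]
satisfy $u(x)\cdot u(y)=Q\,K(x,y)$.
Since $|X|=2^{\ell\log q}$, we can also choose distinct sign vectors $b(x)$, $x\in X$, of length $1+\ell\log q$ with first entry~$1$.
Define the sign vector
\[
f(x)=b(x)\otimes\bigotimes_{j=1}^{2p-1}\big(u(x)\oplus\mathbf 1_{jpQ}\big).
\]
Then
\begin{equation}\label{eq:product}
f(x)\cdot f(y)=\big(b(x)\cdot b(y)\big)\prod_{j=1}^{2p-1}Q\big(K(x,y)+jp\big).
\end{equation}
Suppose that $\{x,y\}$ is an edge of $B$ and that $p$ divides $K(x,y)$.
As $-2p^2<K(x,y)<0$, we have $K(x,y)=-jp$ for some $j\in[2p-1]$, and~\eqref{eq:product} vanishes.

Let $D$ be the length of the vectors~$f(x)$. Clearly $D\ge T\ge4$.
Because $jp<2P\le2T$, each vector $u(x)\oplus\mathbf 1_{jpQ}$ has length at most $3TQ\le p^{11p^3}$.
By~\eqref{eq:params}, the same bound holds for the length of~$b(x)$.
There are $2p$ factors in total, so $D\le p^{22p^4}$.
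Put $s=\lfloor2\log D\rfloor+1$ and $m=2^sD$.
Then $4$ divides~$m$, we have $m\le2D^3\le p^{67p^4}$, and Theorem~\ref{thm:seberry} supplies a Hadamard matrix of size~$m$.

Finally, let $g(x)=\pm f(x)\otimes\mathbf 1_{2^s}$, with the sign chosen to make the first entry equal to~$1$.
The number of negative entries is a multiple of~$2^s$, so $g(x)\in U_m$.
Since $g(x)\cdot g(y)=\pm2^sf(x)\cdot f(y)$, the required orthogonality relations hold.
If $g(x)=g(y)$, then the tensor factors $b(x)$ and $b(y)$ are proportional.
They have the same first entry, so they are equal and $x=y$.
\end{proof}

\section{Lower bounds on the entangled capacity}

In this section we prove Lemma~\ref{lem:lower}.
We need the following special case of an argument from~\cite{CLMW,LMMOR,BBG}, and include its short proof.

\begin{proposition}\label{prop:cliques}
Let $m$ be even. If an induced subgraph $G$ of $H_{m-1}$ contains $M$ disjoint cliques of size~$m$, then $\alpha_q(G)\ge M$.
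\end{proposition}

\begin{proof}
View the vertices as vectors in $U_m$ and take $\rho=I/m$.
Set $\rho(v)_i=vv^{\mathsf T}/m^2$ if $v$ lies in the $i$th clique, and $\rho(v)_i=0$ otherwise.
The vectors $v/\sqrt m$ of one clique form an orthonormal basis of~$\R^m$, which gives the first condition of Definition~\ref{def:qcap}.
For the second, let $i\ne j$.
If $u=v$, then one of $\rho(u)_i$ and $\rho(v)_j$ is zero, as the cliques are disjoint.
If $u$ and $v$ are adjacent, then $\rho(u)_i\,\rho(v)_j=0$ because $u\cdot v=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
The bound on $m$ is part of Lemma~\ref{lem:vectors}.
For $i\ne j$ we have
\[
\big(g(x)\circ h_i\big)\cdot\big(g(x)\circ h_j\big)=h_i\cdot h_j=0,
\]
so each $C_x$ is a clique of size~$m$.
The vertex set of $\Gamma_p$ is the disjoint union of $M=|Y|$ of these cliques.
Proposition~\ref{prop:cliques} and Theorem~\ref{thm:cover} give $M\le\alpha_q(\Gamma_p)\le\Theta_q(\Gamma_p)\le M$.

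To bound $M$ from below, let $y\in X$.
By the maximality of~$Y$, the set $C_y$ meets $C_x$ for some $x\in Y$.
This means that $g(y)=g(x)\circ h_i\circ h_j$ for some $i,j\in[m]$.
Since $g$ is injective, the triple $(x,i,j)$ determines~$y$.
Hence $|X|\le Mm^2$, and~\eqref{eq:params} gives $M\ge p^{p^5-134p^4}$.
\end{proof}

\section{Upper bounds on the Shannon capacity}

In this section we prove Lemma~\ref{lem:upper} with the rank bound of Haemers.

\begin{lemma}[Haemers~\cite{Haemers}]\label{lem:haemers}
Let $G$ be a graph and let $A$ be a matrix over a field, with rows and columns indexed by~$V(G)$.
Suppose that all diagonal entries of $A$ are nonzero and that $A(u,v)=0$ for all distinct non-adjacent $u,v$.
Then $\Theta(G)\le\rank(A)$.
\end{lemma}

Lemma~\ref{lem:vectors} guarantees orthogonality under two divisibility conditions.
We show that each of them is detected by a matrix of low rank over~$\F_p$.
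The first proposition is a version for strings of the argument of Frankl and Wilson~\cite{FW} for prime-power moduli.

\begin{proposition}\label{prop:A1}
Let $A_1:X\times X\to\F_p$ have entry $1$ where $P$ divides $a(x,y)$, and entry $0$ elsewhere.
Then $\rank(A_1)\le p^{2p^4}$.
\end{proposition}

\begin{proof}
Write a nonnegative integer as $a=bP+c$ with $0\le c<P$.
Since $P$ is a power of~$p$, the identity $(1-z)^a=(1-z^P)^b(1-z)^c$ holds in~$\F_p[z]$.
The terms of $(1-z)^a$ of degree less than $P$ thus add up to $(1-z)^c$.
Setting $z=1$ gives
\[
\sum_{k=0}^{P-1}(-1)^k\binom ak\equiv\delta(c,0)\pmod p.
\]
The number of $k$-element sets $J$ with $x_J=y_J$ is $\binom{a(x,y)}k$, and therefore
\[
A_1(x,y)=\sum_{J\subseteq[\ell],\ |J|<P}(-1)^{|J|}\,\delta(x_J,y_J).
\]
The matrix with entries $\delta(x_J,y_J)$ has only $q^{|J|}$ distinct rows.
Using~\eqref{eq:params}, we get
\[
\rank(A_1)\le\sum_{k=0}^{P-1}\binom\ell kq^k\le(\ell q)^P\le p^{2p^4}.\qedhere
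\]
\end{proof}

\begin{proposition}\label{prop:A2}
Let $A_2:X\times X\to\F_p$ have entry $1$ where $p$ divides $K(x,y)$, and entry $0$ elsewhere.
Then $\rank(A_2)\le p^{11p^4}$.
\end{proposition}

\begin{proof}
Let $(c_t,\sigma_t)$, $t\in[T]$, be the labeling with kernel~$K$, and let $e_1,\dots,e_Q$ be the standard basis of~$\Z^Q$.
Then $K$ is the matrix of inner products of the vectors $\bigoplus_t\sigma_t(x)\,e_{c_t(x)}\in\Z^{TQ}$.
Its reduction modulo $p$ thus has rank at most~$TQ$.
By Fermat's little theorem, $A_2(x,y)=1-K(x,y)^{p-1}$ in~$\F_p$.
Now~\eqref{eq:schur} and Lemma~\ref{lem:hash} give
\[
\rank(A_2)\le1+(TQ)^{p-1}\le(TQ)^p\le p^{11p^4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Every vertex of $\Gamma_p$ equals $g(x)\circ h_i$ for exactly one pair $(x,i)\in Y\times[m]$.
Using these pairs as indices, define a matrix over $\F_p$ by
\[
A\big((x,i),(y,j)\big)=A_1(x,y)\,A_2(x,y)\,\delta(i,j).
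\]
Both $a(x,x)=\ell$ and $K(x,x)=T$ are multiples of $P=p^2$, so every diagonal entry of $A$ is~$1$.

Suppose that $(x,i)\ne(y,j)$ and that the corresponding entry is nonzero.
Then $i=j$, and hence $x\ne y$.
From $A_1(x,y)\ne0$ we see that $\{x,y\}$ is an edge of~$B$, and from $A_2(x,y)\ne0$ that $p$ divides~$K(x,y)$.
By Lemma~\ref{lem:vectors},
\[
\big(g(x)\circ h_i\big)\cdot\big(g(y)\circ h_i\big)=g(x)\cdot g(y)=0,
\]
so the two vertices are adjacent in~$\Gamma_p$.
Thus $A$ satisfies the hypotheses of Lemma~\ref{lem:haemers}.

Finally, $A$ is a submatrix of $(A_1\circ A_2)\otimes I_m$.
By~\eqref{eq:schur} and Propositions~\ref{prop:A1} and~\ref{prop:A2},
\[
\Theta(\Gamma_p)\le\rank(A)\le m\rank(A_1)\rank(A_2)\le p^{67p^4}\cdot p^{2p^4}\cdot p^{11p^4}=p^{80p^4}.\qedhere
\]
\end{proof}

\end{document}
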